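# GROWING PAINS: OBLIVIOUS VIRTUAL CIRCUIT ROUTING IN NETWORKS THAT GAIN LINKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study virtual circuit routing in an undirected network whose links are switched on over time. A circuit may use only the links present when it arrives, and it is never rerouted. On a fixed $n$-vertex network, the best competitive ratio of oblivious routing, measured by expected loads, is $\Theta(\log n)$. For networks that grow on a schedule known in advance, we show that it is $O(\log^3 n)$ and $\Omega(\log^3 n/\log\log n)$. When the $m$ links are themselves revealed online, we obtain ratio $O(\log^5 m)$. Both schemes can be computed in polynomial time.

Routings of this kind are the *priority multicommodity flows* of Antoniadis et al., who bounded their flow-cut gap for $k$ requests by $O(\log k\log n\log\log k)$ and asked for better upper or lower bounds. We prove a lower bound of $\Omega(\log k\log n)$, which settles the question up to the factor $\log\log k$.

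As an application, we give a randomized poly-logarithmic bi-criteria algorithm for online uniform capacitated network design in which circuits also depart, at unknown times. It assumes an oblivious adversary and that no demand exceeds the link capacity.

**Key words.** oblivious routing, multicommodity flow, network design, online algorithms

**AMS subject classifications.** 68W27, 68W25, 05C21

## 1. Introduction.

A network operator who wants to save energy switches a link on only when the traffic calls for it. Circuits are therefore routed in a network that keeps growing, and an old circuit cannot benefit from a new link. Antoniadis, Im, Krishnaswamy, Moseley, Nagarajan, Pruhs and Stein [3] met this situation in their online algorithm for energy efficient routing, and introduced priority multicommodity flows to analyze it.

The circuits in [3] last forever. On a fixed network, circuits of unknown duration can be handled by Räcke's oblivious routing [22]. Each circuit draws its path from a distribution that ignores all other traffic, and the congestion is at all times within $O(\log n)$ of optimal. We ask what becomes of this theorem when the network grows.

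**The Priority Routing Problem.** A *growing network* is an undirected multigraph $G=(V,E)$ with $n$ vertices and $m$ edges. Each edge has a capacity $u_e>0$ and an arrival time $\tau(e)\in[T]$. The edges that have arrived by time $\tau$ form $G(\tau)$. A request $(s_i,t_i,d_i,\tau_i)$ asks for $d_i$ units of flow between two vertices connected in $G(\tau_i)$.

A *priority routing* sends each request fractionally within its own graph $G(\tau_i)$. If $\ell_e$ is the total load on $e$, the *congestion* is $\max_e \ell_e/u_e$. We write $\mathsf{Opt}$ for its minimum.

An *oblivious scheme* fixes, for each triple $(s,t,\tau)$, a distribution over $s$–$t$ paths in $G(\tau)$. It is *$\Gamma$-competitive* if, for every set of requests, the expected loads have congestion at most $\Gamma\cdot\mathsf{Opt}$. The guarantee applies to the circuits active at any one moment, so it covers departures. The scheme is *online* if its distributions for time $\tau$ depend only on $G(1),\dots,G(\tau)$.

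**Why not use a good scheme for each $G(\tau)$?** This gives only the ratio $O(T\log n)$, and the loads can really add up. Start with a unit edge $ho$, and at time $\tau$ join a new vertex $v_\tau$ to $h$ and to $o$ by unit edges. A scheme for $G(\tau)$ loses only an additive constant by routing the pair $(v_\tau,o)$ through $h$. But then $T$ unit requests with $\mathsf{Opt}\le1$ all use $ho$. The schemes for different times have to be coordinated.

### 1.1. Our Results.

Our main result determines the competitive ratio up to a factor $\log\log n$.

**THEOREM 1.1.** *Every growing network that is known in advance has an $O(\log^3 n)$-competitive oblivious scheme, computable in polynomial time. There are arbitrarily large growing networks in which every oblivious scheme has ratio $\Omega(\log^3 n/\log\log n)$, even if all requests share one sink.*

For each $\alpha\ge1$ there is also a scheme with ratio $O(\log^3 n)$ for the $\ell_\alpha$-norm of $(\ell_e/u_e)_e$. The $\alpha$th power of this norm is the dynamic power objective of [3]. For congestion, knowledge of future links can be dropped.

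**THEOREM 1.2.** *There is a deterministic polynomial-time algorithm that maintains an $O(\log^5 m)$-competitive online oblivious scheme.*

Two cut bounds for priority routing are defined in [3], and we recall them in Section 2. It is shown there that an instance with $k$ requests and sparsest priority cut $\psi$ has $\mathsf{Opt}=O(\log k\log n\log\log k)/\psi$. Replacing $\psi$ by the prefix sparsity $\phi$ costs another factor $O(\log k)$. The lower bound inherited from ordinary flows is $\Omega(\log k)$. We show that both upper bounds are nearly tight, and that a bound of the second kind is attained obliviously.

**THEOREM 1.3.**

*(a) There are arbitrarily large instances with $\psi=\Omega(1)$ and $\mathsf{Opt}=\Omega(\log k\log n)$, including instances with $k=n^{\Theta(1)}$. With $n$ exponential in $k$, there are instances with $\psi=\Omega(1)$ and $\mathsf{Opt}\ge k$.*

*(b) Every growing network that is known in advance has an oblivious scheme, computable in polynomial time, with congestion $O(\log^3 n\log\log n)/\phi$ on every request set.*

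*(c) There are arbitrarily large instances with $\phi=\Omega(1)$, $k=n^{O(1)}$ and $\mathsf{Opt}=\Omega(\log^3 n/\log\log n)$.*

Finally we return to network design. In *uniform capacitated network design with departures*, a connected graph with edge costs $c_e$ and a common capacity $q$ is known in advance. Circuits arrive and depart online. The algorithm buys edges irrevocably and gives each circuit a single path on arrival, without knowing its duration. The benchmark is the cheapest subgraph that supports the active circuits at every moment, with splitting and rerouting allowed.

**THEOREM 1.4.** *Suppose that every demand is at most $q$ and that the sequence of $k$ circuits is chosen by an oblivious adversary. There is a randomized polynomial-time online algorithm whose expected cost is $O(\log^3 m\log\log m)$ times the benchmark. With high probability its loads never exceed $O(\log^8 m\log\log m+\log k)\cdot q$.*

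For permanent circuits, [3] obtains the better guarantee $(O(\log m),O(\log^2 m))$. We know of no earlier poly-logarithmic guarantee with departures.

### 1.2. Our Techniques.

As in [22, 9], duality reduces congestion to a problem about edge lengths. At each distance scale, we spread a vertex over nearby centers with exponentially decaying weights. We move from one scale to the next by a product coupling. Exponential weights appear in the decompositions of [21], and product couplings in the $\ell_1$-oblivious routing of [23].

The new difficulty is that an edge must pay for the routes of all later times together. Two facts control this cost. Between two centers we always use the *oldest* short path, so these paths never change. Also, weights only increase as edges arrive, so the successive distributions of a vertex have a common upper envelope of mass $O(\log n)$. The latter is a fractional form of the bound on least-element lists [8]. All constraints on the envelope are covering constraints, so it can be learned online by the method of mixed packing and covering [6].

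The lower bound multiplies three effects:

- Requests concentrated around a hidden edge cost an oblivious scheme one logarithm, as in the static lower bounds [7, 18, 15].
- Merging copies of the network in pairs lets us repeat those requests $\log n$ times. The merging pattern is adapted from the tight example in [3, Section 4.1].
- The interiors of long paths are untouched by the merges. They can be rewired into fresh copies $\log n/\log\log n$ times.

### 1.3. Related Work.

For permanent circuits, congestion can be kept within $O(\log m)$ of optimal by the adaptive algorithm of [4]. The algorithm of [5] handles unknown durations by rerouting circuits. Dynamic expander hierarchies [12] maintain an $n^{o(1)}$-quality routing structure for the current graph, but do not account for circuits left on older routes. The closest analogue of Theorem 1.1 that we know is hop-constrained oblivious routing [10], which restricts the allowed paths in a different way.

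Priorities also model service classes, where each class may use only links of sufficient quality. Gholami and Hajiaghayi [11] recently gave a logarithmic approximation for priority Steiner forest, with a matching LP gap. Shepherd and Vetta [24] proved polynomial hardness for maximum unsplittable priority flow. Neither work addresses oblivious routing or the priority flow-cut gap.

## 2. Preliminaries.

We assume $n\ge2$ and $T\le m+1$. The following definitions are from [3].

An edge set $Q$ *priority separates* request $i$ if $s_i$ and $t_i$ are disconnected in $G(\tau_i)\setminus Q$. The *sparsest priority cut* $\psi$ is the minimum ratio of $u(Q)$ to the demand that $Q$ priority separates. The *prefix sparsity* is

$$\phi=\min_\tau\ \min_{S\subseteq V}\ \frac{u(\delta_{G(\tau)}(S))}{\sum\{d_i:\ \tau_i\le\tau,\ |S\cap\{s_i,t_i\}|=1\}}.$$

We use one result from that paper.

**THEOREM 2.1** ([3], in the proof of Lemma 4.5). *Let $y\ge0$ be edge lengths such that, for each of $k$ requests, every $s_i$–$t_i$ path in $G(\tau_i)$ has length at least 1. Then some $Q$ with $u(Q)=O(\log k\log\log k)\sum_e u_ey_e$ priority separates all the requests.*

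**Routers.** Orient the edges arbitrarily, so that flows are vectors in $\mathbb R^E$. A *router* for $G(\tau)$ assigns to each vertex $v$ a flow $F_\tau(v)$ supported on $G(\tau)$. We require that $F_\tau(s)-F_\tau(t)$ is a unit $s$–$t$ flow whenever $s$ and $t$ are connected in $G(\tau)$. Decomposing these flows into paths and discarding cycles turns a sequence of routers into an oblivious scheme.

A matrix $Y\in\mathbb R_+^{E\times E}$ *dominates* $F_\tau$ if

$$|F_\tau(v)_e-F_\tau(v')_e|\le Y_{ef}\qquad\text{for all edges $e$ and $f=vv'$ of }G(\tau).$$

Its *normalization* is $X_{ef}=Y_{ef}u_f/u_e$. Let $\mathcal X_\tau$ be the set of normalizations of matrices that dominate some router for $G(\tau)$. This is an upward closed polyhedron, described by a linear program of polynomial size.

**LEMMA 2.2.** *Let $X\in\bigcap_\tau\mathcal X_\tau$, and let $\ell$ be the expected loads of the corresponding scheme. For any priority routing of the same requests, with loads $\ell^*$, we have $\ell_e/u_e\le\sum_f X_{ef}\,\ell^*_f/u_f$. In particular, the competitive ratio is at most the largest row sum of $X$.*

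*Proof.* For any $s_i$–$t_i$ path $\Pi$ in $G(\tau_i)$, the triangle inequality gives

$$|F_{\tau_i}(s_i)_e-F_{\tau_i}(t_i)_e|\le\sum_{f\in\Pi}Y_{ef}.$$

Sum this over the paths of the given routing, weighted by their flow. We get $\ell_e\le\sum_fY_{ef}\ell_f^*$. ∎

## 3. Offline Scheme.

This section proves the upper bound in Theorem 1.1. The main step is the following.

**LEMMA 3.1.** *There is $\gamma=O(\log^3n)$ with the following property. For all lengths $z\in\mathbb R_{>0}^E$, there are routers $F_1,\dots,F_T$ and one matrix $Y$ dominating all of them, such that $\sum_ez_eY_{ef}\le\gamma z_f$ for every edge $f$.*

A *scale* $r$ is an integer power of two. Fix scales $r_0\le\min_ez_e/\ln 2n$ and $r_1>n\max_ez_e$, and let $\Lambda=3(1+\ln2n)$.

**Description of the Routers.**

1. *Weights.* At scale $r$, reset to zero every length below $r/n$. Let $d^r_\tau$ be the resulting distance in $G(\tau)$, and put
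$$a^r_\tau(v,w)=e^{-d^r_\tau(v,w)/r},\qquad b^r_\tau(v,w)=\max\{0,\ a^r_\tau(v,w)-\tfrac1{2n}\}.$$
Normalizing $a^r_\tau(v,\cdot)$ and $b^r_\tau(v,\cdot)$ gives distributions $\hat p^r_\tau(v,\cdot)$ and $p^r_\tau(v,\cdot)$, respectively.
2. *Paths.* Among the $w$–$w'$ paths of $z$-length at most $\Lambda r$, if there are any, choose one that lies in the earliest possible $G(\tau)$. Let $\Pi^r(w,w')$ be the unit flow along it.
3. *Flows.* Put $\pi^r_\tau(v;w,w')=p^r_\tau(v,w)\,p^{2r}_\tau(v,w')$ and
$$F_\tau(v)=\sum_{r_0\le r<r_1}\ \sum_{w,w'}\pi^r_\tau(v;w,w')\,\Pi^r(w,w').$$

### 3.1. Analysis.

Let $A(v)$ and $B(v)$ be the sums of $a(v,\cdot)$ and $b(v,\cdot)$, with the indices $r,\tau$ suppressed. Since $a(v,v)=1$, we have $1\le A(v)\le n$ and $B(v)\ge A(v)-\frac12\ge A(v)/2$. Hence $p\le2\hat p$. Define $\hat\pi$ from $\hat p$ as $\pi$ is defined from $p$.

**LEMMA 3.2.** *$F_\tau$ is a router for $G(\tau)$.*

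*Proof.* If $p^r_\tau(v,w)>0$, then $d^r_\tau(v,w)<r\ln2n$. Restoring the short edges adds at most $r$ to the length of a path. So if $\pi^r_\tau(v;w,w')>0$, then $G(\tau)$ contains a $w$–$w'$ path of length at most $\Lambda r$. It therefore contains $\Pi^r(w,w')$.

The term of scale $r$ carries the distribution $p^r_\tau(v,\cdot)$ to $p^{2r}_\tau(v,\cdot)$. At scale $r_0$ this distribution is concentrated on $v$. At scale $r_1$ it is uniform on the component of $v$ in $G(\tau)$. Thus $F_\tau(v)$ carries one unit from $v$ to a distribution that depends only on the component. ∎

**LEMMA 3.3.** *For all $v$ and $r$, $\ \sum_{w,w'}\max_\tau\hat\pi^r_\tau(v;w,w')\le1+2\ln n$.*

*Proof.* Let $g_\tau(w,w')=a^r_\tau(v,w)\,a^{2r}_\tau(v,w')$, and let $Z_\tau\in[1,n^2]$ be the sum of these numbers. Distances only shrink over time, so $g_\tau$ and $Z_\tau$ are nondecreasing. Set $g_0=Z_0=0$. For every $\tau$,

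$$\hat\pi^r_\tau=\frac{g_\tau}{Z_\tau}\le\sum_{j=1}^T\frac{g_j-g_{j-1}}{Z_j}.$$

Summing the right side over $(w,w')$ gives $\sum_j(Z_j-Z_{j-1})/Z_j\le1+\ln(Z_T/Z_1)$. ∎

**LEMMA 3.4.** *If $f=vv'$ is in $G(\tau)$ and $z_f\le r$, then*

$$|\pi^r_\tau(v;w,w')-\pi^r_\tau(v';w,w')|=O(z_f/r)\cdot\hat\pi^r_\tau(v;w,w').$$

*Proof.* Let $\epsilon=z_f/r\le1$. The weights $a(v,w)$ and $a(v',w)$ agree within a factor $e^\epsilon$. Hence $|b(v,w)-b(v',w)|\le2\epsilon\,a(v,w)$ and $|B(v)-B(v')|\le4\epsilon B(v)$. Also $p(v',w)\le2e^2\hat p(v,w)\le15\hat p(v,w)$. Therefore

$$|p(v,w)-p(v',w)|=\left|\frac{b(v,w)-b(v',w)}{B(v)}+p(v',w)\frac{B(v')-B(v)}{B(v)}\right|\le64\epsilon\,\hat p(v,w).$$

The same bounds hold at scale $2r$. Now change the two factors of $\pi$ one at a time. ∎

*Proof of Lemma 3.1.* For $f=vv'$, put $Y_{ef}=\max_{\tau\ge\tau(f)}|F_\tau(v)_e-F_\tau(v')_e|$. The paths $\Pi^r$ do not depend on $\tau$, so

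$$\sum_ez_eY_{ef}\le\sum_r\Lambda r\sum_{w,w'}\max_{\tau\ge\tau(f)}|\pi^r_\tau(v;w,w')-\pi^r_\tau(v';w,w')|.$$

We split the scales into three ranges.

- *$r<z_f$.* By $\pi\le4\hat\pi$ and Lemma 3.3, the term is $O(r\log^2n)$. These terms sum to $O(z_f\log^2n)$.
- *$z_f\le r\le nz_f$.* By Lemmas 3.3 and 3.4, the term is $O(z_f\log^2n)$. There are $O(\log n)$ such scales.
- *$r>nz_f$.* Here $f$ has length zero at scales $r$ and $2r$, and the term vanishes. ∎

**THEOREM 3.5.** *For each $\alpha\in[1,\infty]$, some $X\in\bigcap_\tau\mathcal X_\tau$ has operator norm $\|X\|_{\alpha\to\alpha}\le\gamma$.*

*Proof.* For $X\ge0$, the norm is the maximum over probability vectors $\mu,\nu$ of

$$\sum_{e,f}\mu_e^{1-1/\alpha}X_{ef}\,\nu_f^{1/\alpha},$$

where $0^0=1$. This expression is linear in $X$, and concave and continuous in $(\mu,\nu)$.

Given $\mu,\nu$ and $\epsilon>0$, apply Lemma 3.1 with $z_e=(\mu_e^{1-1/\alpha}+\epsilon)/u_e$. The resulting $X$ makes the expression at most

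$$\gamma\sum_f(\mu_f^{1-1/\alpha}+\epsilon)\,\nu_f^{1/\alpha}\le\gamma(1+m\epsilon),$$

by Hölder's inequality. By the minimax theorem, the infimum of the norm over $\bigcap_\tau\mathcal X_\tau$ is at most $\gamma$. It is attained because this set is closed. ∎

By Lemma 2.2, the scheme is $\gamma$-competitive in the $\ell_\alpha$-norm. For $\alpha=\infty$ the operator norm is the largest row sum, which a linear program minimizes in polynomial time. This proves the upper bound in Theorem 1.1.

## 4. Lower Bound for Oblivious Schemes.

To *merge* two vertices means to add an edge between them whose capacity exceeds the total demand of any request set we use. Let $\rho$ be a large integer, and put $K=4\rho$ and $P=\lfloor\rho/\log\rho\rfloor$.

**The gadget.** Let $\mathbb G$ be a group of size $2^{O(\rho)}$ with elements $a,b$ that satisfy no nontrivial reduced relation of length at most $4\rho$. Following Margulis [20], one can take $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ modulo the first prime above $3^{4\rho}+1$.

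The graph $H$ has vertex set $\{0,\dots,K\}\times\mathbb G$, and it joins $(i,x)$ to $(i+1,xa)$ and to $(i+1,xb)$. Its girth exceeds $4\rho$. The $a$-edges and the $b$-edges form $2|\mathbb G|$ edge-disjoint paths from layer $0$ to layer $K$, which we call *lines*. Each vertex is on two lines.

A vertex is *central* if its layer is in $[\rho,3\rho]$. For an edge $g$, let $N(g)$ be the set of central vertices within distance $\rho$ of both ends of $g$.

**LEMMA 4.1.** *The vertices of $N(g)$ can be assigned distinct lines through them.*

*Proof.* The ball of radius $\rho$ around one end of $g$ is a tree. Root it at that end. Give the root either of its lines. Give every other vertex the line that avoids its parent edge.

Suppose two vertices receive the same line. Their layers differ by at most $2\rho$, so the part of the line between them has at most $2\rho$ edges. By the girth bound it equals their tree path. But that path contains the parent edge of one of them, a contradiction. ∎

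**The network.** Let $D=2^{\rho+1}|\mathbb G|$, and let $D'$ be a prime in $(D,2D]$. Take cycles $C_{x,y}$, for $0\le x<D$ and $y\in\mathbb Z_{D'}$, that share a sink $o$ and are otherwise disjoint. Each has $K^P$ edges of unit capacity. For $0\le p\le P$, divide each cycle, starting from $o$, into $K^p$ equal *$p$-segments*.

The network grows in phases $p=1,\dots,P$. When phase $p$ starts, the ends of all $(p-1)$-segments are merged with $o$, and no other vertex has been merged with anything.

1. *Batches.* For each position along the cycles and each $y$, the $(p-1)$-segments at that position in the cycles $C_{x,\,y+px}$, $0\le x<D$, form a batch.
2. *Wiring.* Match the $D$ segments of a batch with the lines of $2^\rho$ copies of $H$, so that each $p$-segment plays one edge of one copy. Merge vertices that play the same vertex of the same copy.
3. *Rounds.* There are $\rho$ rounds, each a time step. In round $j$, the copies in a batch are divided into consecutive *groups* of $2^j$. Corresponding vertices within a group are merged.
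4. *Reset.* After the last round, merge the ends of all $p$-segments with $o$.

Both $n$ and $m$ are $2^{\Theta(\rho)}$. In round $j$, after merged vertices are identified, a group looks like $H$ with every edge replaced by $2^j$ parallel $p$-segments and both outer layers identified with $o$. It meets the rest of the network only at $o$.

**The requests.** Choose a unit edge $e$ uniformly at random. Consider round $j$ of phase $p$. The $p$-segment containing $e$ plays some edge $g$ of $H$ in some group. For each $v\in N(g)$, issue in this round a request of demand $2^{j-1}$ to $o$. Its source is a fixed representative of $v$ in that group.

**LEMMA 4.2.** *For every choice of $e$, these requests have $\mathsf{Opt}\le1$.*

*Proof.* In round $j$, use the half of the group that does not contain $e$. In each of its $2^{j-1}$ copies, send one unit from each $v\in N(g)$ to $o$ along the line given by Lemma 4.1.

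The halves used in different rounds of a phase are disjoint, and none uses the cycle containing $e$. The batches containing $e$ in two different phases have only that cycle in common, because $D'$ is a prime larger than $D$ and $P$. So no unit edge is used twice. ∎

**LEMMA 4.3.** *Under any oblivious scheme, each round adds at least $\rho/8$ to the expected load of $e$.*

*Proof.* Fix the round $j$ and the phase $p$, and condition on the group containing $e$. The $p$-segment of $e$ is uniform among the $2^j\cdot8\rho|\mathbb G|$ segments of this group.

For a central vertex $v$, the distribution of the path from $v$ to $o$ does not depend on $e$. Any such path projects to a walk in $H$ from $v$ to an outer layer. So it fully traverses at least $\rho$ segments that play edges $g$ with $v\in N(g)$. If $e$ lies in one of them, the request from $v$ is issued and loads $e$. There are more than $2\rho|\mathbb G|$ central vertices, so the expected load is at least

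$$2\rho|\mathbb G|\cdot2^{j-1}\cdot\frac{\rho}{2^j\cdot8\rho|\mathbb G|}=\frac\rho8.\qquad∎$$

There are $P\rho$ rounds in all. Hence some choice of $e$ gives the scheme congestion at least $P\rho^2/8=\Omega(\log^3n/\log\log n)$. This completes the proof of Theorem 1.1.

## 5. Priority Flows and Cuts.

We prove the three parts of Theorem 1.3 in turn.

### 5.1. The Priority Flow-Cut Gap.

A *folding link* is a path of unit edges on the vertices $0,1,\dots,3^P$, where $P$ is now a free parameter. At time $j=0,\dots,P$ we merge $x$ and $x'$ whenever $x\equiv\pm x'\pmod{2\cdot3^{P-j}}$. At time $j$, the link is then a chain of $3^{P-j}$ bundles between its two ends, each consisting of $3^j$ parallel unit edges.

*Proof of Theorem 1.3(a).* Take a 3-regular graph $W$ on $N$ vertices with edge expansion $\Omega(1)$, and replace each edge by a folding link. Pair up the vertices of $W$ so that each pair is at distance $\Omega(\log N)$. This is possible by Dirac's theorem, since every vertex is that far from at least $N/2$ others. At each time $j$, issue a request of demand $3^j$ for each pair.

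*Flow.* A unit of flow at time $j$ crosses $\Omega(3^{P-j}\log N)$ unit edges. So the requests of each time create total load $\Omega(3^PN\log N)$ on the $\frac32\cdot3^PN$ unit edges. Thus $\mathsf{Opt}=\Omega(P\log N)$.

*Cut.* A set $Q$ that undoes a merge has sparsity at least 1, so assume that $Q$ does not. Let $C_j$ be the set of links in which $Q$ contains a whole bundle at time $j$. A link in $C_j$ contains at least $3^j$ edges of $Q$. Summing a geometric series for each link gives

$$\sum_j3^j|C_j|\le\tfrac32|Q|.$$

A request of time $j$ is priority separated only if its pair is disconnected in $W\setminus C_j$. One of its ends then lies in a component with at most $N/2$ vertices. By expansion there are $O(|C_j|)$ such vertices. The separated demand is therefore $O(|Q|)$, and $\psi=\Omega(1)$.

We have $k=(P+1)N/2$ and $n=\Theta(3^PN)$. For $\log N\le P\le N$, this gives $P\log N=\Theta(\log k\log n)$. For $P=\lceil\log N\rceil$, we have $k=n^{\Theta(1)}$. If $W$ is instead a single edge, the same argument gives $\psi\ge2/3$ and $\mathsf{Opt}\ge P+1=k$. ∎

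### 5.2. Oblivious Routing against Prefix Sparsity.

Here we must control the total variation of the routers over time, rather than their envelope.

*Proof of Theorem 1.3(b).* Given routers, set $F_{T+1}=0$ and $R_\tau=F_\tau-F_{\tau+1}$. For $f=vv'$, let

$$M_{ef}=\sum_{\tau\ge\tau(f)}|R_\tau(v)_e-R_\tau(v')_e|.$$

Applying the definition of $\phi$ to the level sets of any $h:V\to\mathbb R$ gives

$$\phi\sum_{i:\tau_i\le\tau}d_i|h(s_i)-h(t_i)|\le\sum_{f=vv'\in G(\tau)}u_f|h(v)-h(v')|.$$

Use this with $h=R_\tau(\cdot)_e$ and sum over $\tau$. Since $F_{\tau_i}=\sum_{\tau\ge\tau_i}R_\tau$, we get $\phi\,\ell_e\le\sum_fM_{ef}u_f$.

Minimizing $\max_e\sum_fM_{ef}u_f/u_e$ is a linear program of polynomial size. By duality it suffices to find, for all positive lengths $z$, routers with

$$\sum_{e,f}z_eM_{ef}u_f=O(\log^3n\log\log n)\sum_eu_ez_e. \tag{5.1}$$

At scale $r$, put $y^r_e=\min\{1,z_e/r\}$ if $z_e\ge r/n$, and $y_e^r=0$ otherwise. A path of $z$-length at least $2r$ has $y^r$-length at least 1. For each pair of vertices, create a request at the last time, if any, when their $z$-distance is at least $2r$. Theorem 2.1 gives a set $Q_r$ with

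$$u(Q_r)=O(\log n\log\log n)\sum_eu_ey^r_e.$$

Any two vertices connected in $G(\tau)\setminus Q_r$ are at distance less than $2r$ in $G(\tau)$.

Order the vertices at random. Let $c^r_\tau(v)$ be the first vertex in the component of $v$ in $G(\tau)\setminus Q_r$. This component grows with $\tau$, so $c^r_\tau(v)$ changes at most $\ln n$ times in expectation. Define $\Pi^r$ as in Section 3, but with length bound $6r$, and put

$$F_\tau(v)=\sum_r\Pi^r\big(c^r_\tau(v),\,c^{2r}_\tau(v)\big).$$

For small $r$ the components are singletons, and for large $r$ we have $Q_r=\emptyset$. So the sum is finite and $F_\tau$ is a router.

If $f\notin Q_r\cup Q_{2r}$, the term of scale $r$ is the same at both ends of $f$ from time $\tau(f)$ on. Otherwise it contributes $O(r\log n)$ to $\sum_ez_eM_{ef}$ in expectation. Hence the left side of (5.1) has expectation $O(\log n)\sum_rr\,u(Q_r)$. Since $\sum_rr\,y^r_e=O(z_e\log n)$, some ordering satisfies (5.1). ∎

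### 5.3. A Nearly Tight Example for Prefix Sparsity.

*Proof of Theorem 1.3(c).* We use the phases of Section 4, with the same $\rho,K,P$ and a different gadget. Let $W_0$ be a 6-regular Ramanujan graph with $2^{O(\rho)}$ vertices and girth at least $\rho$ [17]. By [19], there are successive 2-lifts $W_1,\dots,W_\rho$ whose second eigenvalues are at most $2\sqrt5$. They all have edge expansion at least $1/2$ and girth at least $\rho$. Call two vertices of $W_j$ *twins* if they lie over the same vertex of $W_{j-1}$. Twins are at distance at least $\rho$.

Let $H_j$ have vertex set $\{0,\dots,K\}\times V(W_j)$. It joins $(i,x)$ to $(i+1,y)$ when $x=y$ or $xy\in W_j$. The edges of $H_\rho$ split into $D=7|W_\rho|$ lines.

Start with $D$ cycles of length $K^P$ through $o$. In phase $p$, the $(p-1)$-segments at each position form a batch, which is wired as one copy of $H_\rho$. The rounds are $j=\rho,\rho-1,\dots,1$. In round $j$, each batch is $H_j$ with $2^{\rho-j}$ parallel segments per edge. In every batch, issue a request of demand $2^{\rho-j}$ between each pair of twins in each central layer. After the round, merge all twins. The phase ends with the reset step. Both $n$ and $k$ are $2^{\Theta(\rho)}$.

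*Flow.* In each round a batch has demand at least $\rho|W_\rho|$. Every unit traverses at least $\rho$ segments, whether or not it passes through $o$. The batch has $28\rho|W_\rho|$ segments. So each round adds at least $\rho/28$ to the average load, and $\mathsf{Opt}\ge P\rho^2/28$.

*Cut.* We may assume that the cut separates no merged vertices. Then only requests of the current round cross it. Fix a batch, and let $S_i\subseteq V(W_j)$ be one side of the cut in a central layer $i$. By expansion, at most $2|\delta_{W_j}(S_i)|$ requests of this layer cross.

For each $xy\in\delta_{W_j}(S_i)$, one of the edges from $(i+1,y)$ to $(i,x)$ and $(i,y)$ is cut. Each edge of $H_j$ is charged at most six times, and cutting it costs at least $2^{\rho-j}$. Hence $\phi\ge1/12$. ∎

## 6. Online Algorithm.

We now prove Theorem 1.2. Assume first that $m$ is known, and index the edges by order of arrival. Ignoring isolated vertices, we may take $\gamma=O(\log^3m)$ in Theorem 3.5. Let $L=\ln6m$ and $\Delta=24\gamma L$.

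The algorithm maintains an $m\times m$ matrix $X$ whose entries start at $\gamma/m$. Row $e$ has weight $w_e=\exp(\sum_fX_{ef}/\Delta)$.

**When $G(\tau)$ is revealed:**

1. While $X\notin\mathcal X_\tau$, do the following.
   - Find an inequality $\langle a,\cdot\rangle\ge1$, with $a\ge0$, that is valid for $\mathcal X_\tau$ and violated by $X$.
   - Choose $\eta$ so that $\max_{e,f}\eta\,a_{ef}/w_e=1/L$.
   - Multiply each $X_{ef}$ by $1+\eta\,a_{ef}/w_e$.
2. Route the requests of time $\tau$ with a router that witnesses $X\in\mathcal X_\tau$.

The inequality exists because $\mathcal X_\tau$ is an upward closed polyhedron. Linear programming finds it from $G(\tau)$ alone.

### 6.1. Analysis.

**LEMMA 6.1.** *At all times $\sum_ew_e\le6m$. Hence every row sum of $X$ is at most $\Delta L$.*

*Proof.* Initially the total weight is at most $3m$. Suppose that the claim holds before each update so far.

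An update then raises a row sum by at most $\Delta$. Since $e^x\le1+2x$ on $[0,1]$, it raises the total weight by at most $2\eta\langle a,X\rangle/\Delta<2\eta/\Delta$. After the latest update every entry is at most $2\Delta L$. So it has grown in total by a factor of at most $48L^2m\le e^{3L}$.

Let $X^*\in\bigcap_\tau\mathcal X_\tau$ have row sums at most $\gamma$. In each update,

$$\eta\le\eta\langle a,X^*\rangle\le2\sum_{e,f}X^*_{ef}\,w_e\ln(1+\eta\,a_{ef}/w_e).$$

Let $\Omega$ be the total weight after the latest update. Weights only increase, and the logarithms for a fixed entry sum to at most $3L$. Summing over the updates therefore gives $\sum\eta\le6\gamma L\,\Omega$. Thus

$$\Omega\le3m+\frac{12\gamma L}{\Delta}\,\Omega=3m+\frac\Omega2.\qquad∎$$

Each update multiplies some entry by $1+1/L$, so there are $O(m^2L^2)$ updates. Rounding the entries and weights upward to $O(\log m)$ bits changes only the constants. The final matrix lies in every $\mathcal X_\tau$ and dominates, after rescaling, every router used. By Lemma 2.2 the ratio is $O(\gamma L^2)=O(\log^5m)$.

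If $m$ is unknown, we guess it and square the guess whenever it is exceeded. Each time, we restart with the existing edges as the initial network. The requests served during one run have optimum at most $\mathsf{Opt}$, and the ratios of the runs form a geometric series. This proves Theorem 1.2.

## 7. Capacitated Network Design with Departures.

The algorithm of [3] buys paths for a random sample of the circuits. With departures, a long sequence of short-lived circuits would make it buy too much. We sample edges instead, and attach them to a low-stretch spanning tree as in [13]. We use three known results.

- **Spanning trees** [1]. One can efficiently sample a spanning tree $\mathcal T$ in which the path between the ends of any edge $e$ has expected cost $O(\log n\log\log n)\,c_e$.
- **Online covering** [14]. There is a deterministic $O(\log m)$-competitive algorithm for minimizing $c\cdot x$ over $x\in[0,1]^m$, when nonnegative covering constraints arrive online and $x$ may only increase.
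- **Cut sampling** [16]. Suppose edges are sampled independently and every cut has expected size at least $\lambda=C\log m$, for a large constant $C$. Then with probability $1-m^{-\Omega(C)}$, every cut has at least half its expected size.

Initially we sample $\mathcal T$ and independent uniform thresholds $\theta_e\in[0,1]$.

**When a circuit arrives:**

1. *Fractional network.* While the active circuits cannot be routed with capacities $q(2x_e+1/m)$, find by LP duality lengths $y\ge0$ that certify this. Give the covering algorithm the constraint
$$q\sum_ey_ex_e\ge\sum_{i\text{ active}}d_i\,\mathrm{dist}_y(s_i,t_i).$$
2. *Buying.* Let $\mathcal S=\{e:\lambda x_e\ge\theta_e\}$. Buy each edge of $\mathcal S$ and the tree path between its ends. Also buy the tree path between the ends of the new circuit.
3. *Routing.* Pass the new edges, with capacity $q$, to the algorithm of Theorem 1.2. Draw the path of the circuit independently from its distribution.

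### 7.1. Analysis.

Let $H^*$ be the benchmark subgraph.

**LEMMA 7.1.** *The expected cost is $O(\log^3m\log\log m)\,c(H^*)$.*

*Proof.* The indicator vector of $H^*$ satisfies every constraint, so $c\cdot x=O(\log m)\,c(H^*)$. The vector $x$ does not depend on the random choices. So $\mathcal S$ and its tree paths have expected cost $O(\lambda\log n\log\log n)\,c\cdot x$. The tree paths of the circuits are contained in the union of the tree paths of the edges of $H^*$. They add $O(\log n\log\log n)\,c(H^*)$. ∎

**LEMMA 7.2.** *With high probability, at every moment, the active demand across each cut is at most $11q$ times the number of bought edges in that cut.*

*Proof.* Each constraint at least doubles $x_e+1/m$ for some $e$. So there are $O(m\log m)$ constraints, and we may take a union bound over the values of $x$.

Apply cut sampling to $\mathcal S$ together with $\lambda$ sure copies of each tree edge. With $p_e=\min\{1,\lambda x_e\}$, every cut $S$ satisfies

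$$p(\delta(S))\le2\lambda|\delta_{\mathcal T}(S)|+2|\delta_{\mathcal S}(S)|.$$

Edges with $p_e=1$ belong to $\mathcal S$, so

$$x(\delta(S))\le|\delta_{\mathcal S}(S)|+p(\delta(S))/\lambda\le5|\delta_{\mathcal S\cup\mathcal T}(S)|.$$

The demand across $S$ is at most $q(2x(\delta(S))+1)\le11q\,|\delta_{\mathcal S\cup\mathcal T}(S)|$.

An unbought tree edge is a bridge of $\mathcal S\cup\mathcal T$ that separates no circuit. If it crosses $S$, replace $S$ by its symmetric difference with one side of the bridge. This removes the bridge from the cut and affects no other edge of $\mathcal S\cup\mathcal T$ and no circuit. So the bound holds with only bought edges counted. ∎

*Proof of Theorem 1.4.* Lemma 7.1 bounds the cost. Condition on the tree and the thresholds, and assume the event of Lemma 7.2.

Order the circuits active at a given moment by arrival. Any prefix of them was active when its last member arrived. Hence they have prefix sparsity at least $1/11$ in the growing network of bought edges. By Theorem 1.3(b), they admit a priority routing of congestion $O(\log^3n\log\log n)$. By Theorem 1.2, every expected load is $O(\log^8m\log\log m)\,q$.

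The paths are independent and each demand is at most $q$. A Chernoff bound, with a union bound over the $m$ edges and $k$ arrivals, completes the proof. ∎

## 8. Conclusion.

When an undirected network grows on a known schedule, the worst-case competitive ratio of oblivious routing rises from $\Theta(\log n)$ to $\log^3n$, up to a factor $\log\log n$. The priority flow-cut gap is $\log k\log n$, up to a factor $\log\log k$. We have not closed either of these doubly logarithmic gaps. The larger open question is whether links that arrive online really cost more: the best exponent in that setting lies between 3 and 5.

## REFERENCES

[1] I. Abraham and O. Neiman, *Using petal-decompositions to build a low stretch spanning tree*, SIAM J. Comput., 48 (2019).

[2] M. Andrews, S. Antonakopoulos, and L. Zhang, *Minimum-cost network design with (dis)economies of scale*, SIAM J. Comput., 45 (2016). (The first poly-logarithmic bi-criteria algorithm for offline uniform capacitated network design.)

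[3] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs, and C. Stein, *Hallucination helps: Energy efficient virtual circuit routing*, SIAM J. Comput., 49 (2020).

[4] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, *On-line routing of virtual circuits with applications to load balancing and machine scheduling*, J. ACM, 44 (1997).

[5] B. Awerbuch, Y. Azar, S. Plotkin, and O. Waarts, *Competitive routing of virtual circuits with unknown duration*, J. Comput. System Sci., 62 (2001).

[6] Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi, *Online mixed packing and covering*, in SODA, 2013.

[7] Y. Bartal and S. Leonardi, *On-line routing in all-optical networks*, Theoret. Comput. Sci., 221 (1999).

[8] E. Cohen, *Size-estimation framework with applications to transitive closure and reachability*, J. Comput. System Sci., 55 (1997).

[9] M. Englert and H. Räcke, *Oblivious routing for the $L_p$-norm*, in FOCS, 2009.

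[10] M. Ghaffari, B. Haeupler, and G. Zuzic, *Hop-constrained oblivious routing*, in STOC, 2021.

[11] I. Gholami and M. Hajiaghayi, *Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap*, arXiv:2611.06894, 2026.

[12] G. Goranci, H. Räcke, T. Saranurak, and Z. Tan, *The expander hierarchy and its applications to dynamic graph algorithms*, in SODA, 2021.

[13] A. Gupta, R. Krishnaswamy, and R. Ravi, *Online and stochastic survivable network design*, SIAM J. Comput., 41 (2012).

[14] A. Gupta and V. Nagarajan, *Approximating sparse covering integer programs online*, Math. Oper. Res., 39 (2014).

[15] M. Hajiaghayi, R. Kleinberg, T. Leighton, and H. Räcke, *New lower bounds for oblivious routing in undirected graphs*, in SODA, 2006.

[16] D. R. Karger, *Random sampling in cut, flow, and network design problems*, Math. Oper. Res., 24 (1999).

[17] A. Lubotzky, R. Phillips, and P. Sarnak, *Ramanujan graphs*, Combinatorica, 8 (1988).

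[18] B. Maggs, F. Meyer auf der Heide, B. Vöcking, and M. Westermann, *Exploiting locality for data management in systems of limited bandwidth*, in FOCS, 1997.

[19] A. Marcus, D. Spielman, and N. Srivastava, *Interlacing families I: Bipartite Ramanujan graphs of all degrees*, Ann. of Math., 182 (2015).

[20] G. A. Margulis, *Explicit constructions of graphs without short cycles and low density codes*, Combinatorica, 2 (1982).

[21] G. L. Miller, R. Peng, and S. C. Xu, *Parallel graph decompositions using random shifts*, in SPAA, 2013.

[22] H. Räcke, *Optimal hierarchical decompositions for congestion minimization in networks*, in STOC, 2008.

[23] V. Rozhoň, C. Grunau, B. Haeupler, G. Zuzic, and J. Li, *Undirected $(1+\varepsilon)$-shortest paths via minor-aggregates: Near-optimal deterministic parallel and distributed algorithms*, in STOC, 2022.

[24] F. B. Shepherd and A. Vetta, *The inapproximability of maximum single-sink unsplittable, priority and confluent flow problems*, arXiv:1504.00627, 2015.
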